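# Gaussian Process Regression from Minibatches of Constant Size: Oracle Guarantees and Provable Gains over Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Minibatch stochastic gradient descent (SGD) is a cheap way to learn the hyperparameters of a Gaussian process (GP), and in experiments it often predicts better than exact inference. Its convergence theory does not account for this, since it assumes a correct model and leaves an error that vanishes only as the minibatch grows. We prove that minibatches of *constant* size suffice for optimal prediction. Our algorithm samples points at the resolution of the current posterior, removes a local trend, and uses the part of the likelihood gradient that couples the two halves of the minibatch. For Matérn-type kernels on the torus, any bounded regression function and heteroscedastic noise, its excess risk is bounded by an optimization error plus the best full-data bias-variance trade-off. It adapts to unknown smoothness at the minimax rate. For half-integer Matérn kernels, it matches the best hyperparameters chosen in hindsight up to a constant factor. For every sufficiently smooth nonzero regression function, it beats exact maximum likelihood by a power of the sample size. When the GP model is correct, it also recovers both variance parameters.

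## 1 Introduction

The predictions of a GP depend on its hyperparameters, which are usually fitted by maximizing the marginal likelihood. With $n$ data points, a direct gradient evaluation costs $O(n^3)$. Chen et al. (2021) proposed to follow instead the likelihood gradient of a minibatch of $m\ll n$ points. This gradient is biased. They nevertheless proved that, under a correct GP model, $K$ iterations recover the noise variance with squared error of order roughly $1/K+m^{-1/2}$.

Their experiments go well beyond this bound. Minibatches of only $16$ nearby points often gave lower test error than exact inference, on data that were not drawn from a GP. They left the theory of nearby sampling, and its design for a given kernel, as an open problem. Two questions arise. *Can minibatches of bounded size lead to optimal predictions as $n\to\infty$? Can they provably beat the exact likelihood?*

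We answer both questions affirmatively for a modified form of their algorithm. The exact likelihood must explain the low frequencies of the data, and it keeps the signal variance too large in order to do so. A detrended local minibatch discounts those frequencies. If its radius follows the resolution of the current posterior, then its mean gradient compares squared bias with variance, and SGD stops where the two balance.

### 1.1 Main Contributions

- **Prediction guarantees:** With a fixed minibatch size and step size $\eta$, the excess risk is bounded by an *optimization error* $O(1/\sqrt{\eta K})$ and a *statistical error* governed by $n$ rather than $m$ (Theorem 3.1). This gives adaptive minimax rates and an oracle inequality (Theorem 3.2).
  - **Proof techniques for statistical error:** The leading term of our gradient is an inner product between two half-batches. Its mean is a squared norm, and these norms, summed over scales, control the bias of the posterior mean.
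  - **Proof techniques for optimization error:** The mean gradient can have many zeros. We show that SGD started at fine resolution crosses the scales dominated by noise and is stopped by the first scale dominated by signal.
- **Separation from exact inference:** The ordinary likelihood gradient is polynomially suboptimal for smooth functions. This holds for the full batch and for every sampling scheme that uses all points equally often (Theorem 3.3).
- **Parameter recovery:** Under a correct model, both variances are estimated consistently with $m$ fixed (Theorem 3.4).

### 1.2 Related Work

The closest work falls into three groups.

- **Stochastic training of GPs:** Yue and Al Kontar (2021) extend the analysis of Chen et al. (2021) to federated learning, again with errors depending on $m$. Shoham and Avron (2025) optimize the exact likelihood from minibatches for kernels of finite rank. Cao et al. (2022) subsample a Vecchia likelihood, and Jankowiak and Pleiss (2021) subsample a nearest-neighbor cross-validation loss. Allison et al. (2026) prove minimax rates for nearest-neighbor GP prediction with fixed hyperparameters and polynomially growing neighborhoods. We know of no earlier adaptive prediction guarantee for GP training with bounded minibatches.
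- **Choice of the smoothing parameter:** Marginal likelihood is known to undersmooth very smooth functions (Wahba, 1985; Szabó et al., 2013). Theorem 3.3 extends this fact to minibatch objectives under random design. Cross-validation and Lepski's method avoid the loss (Li, 1986; Caponnetto and Yao, 2010; Blanchard et al., 2019) by comparing predictors fitted to the whole sample or a large part of it. Our algorithm never fits a predictor during training.
- **Sources of our techniques:** Detrending is the device of restricted likelihood (Patterson and Thompson, 1971; Stein et al., 2004) and of higher-order quadratic variations (Istas and Lang, 1997; Li, Sun and Zhu, 2022). Discarding diagonal terms is standard in the estimation of quadratic functionals (Bickel and Ritov, 1988). Stopping at the finest significant scale is the idea of Lepski (1991). Here the SGD dynamics carry it out without a prescribed threshold.

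### 1.3 Organization

Section 2 defines the algorithm and Section 3 states the guarantees. Section 4 gives the key lemmas and derives the main theorems from them. Sections 5 to 7 contain practical remarks, open problems and the conclusion. All remaining proofs are in the appendices.

## 2 Problem Setup

**Notation.** Inputs lie in the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The Fourier coefficients of $f$ are $f_\omega$, $\omega\in2\pi\mathbb Z^d$. We write $\|\cdot\|_P$ for the norm of $L^2(P)$ and $\|\cdot\|_F$ for the Frobenius norm. Positive constants $c,C$ may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$.

We observe i.i.d. pairs $\mathcal D=\{(x_i,y_i)\}_{i=1}^n$ with
$$y_i=f(x_i)+\epsilon_i,\qquad x_i\sim P,\qquad \mathbb E[\epsilon_i\mid x_i]=0,\qquad \mathbb E[\epsilon_i^2\mid x_i]=\sigma^2(x_i),$$
where $f$ is a fixed function. The *working model* is $f\sim\mathcal{GP}(0,\theta_1k_0)$ with $\mathcal N(0,\theta_2)$ noise. The kernel has polynomial eigendecay:
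$$k_0(x,x')=\sum_\omega\mu_\omega e^{i\omega\cdot(x-x')},\qquad \mu_\omega=\mu_{-\omega}\asymp(1+|\omega|)^{-2s},\qquad k_0(x,x)=1,\tag{1}$$
with $s=\nu+d/2$ and $\nu>0$. This covers the periodized Matérn kernel of smoothness $\nu$ with any fixed lengthscales. Let $\mathcal H$ be its reproducing kernel Hilbert space, and let $\phi_x=k_0(x,\cdot)$.

The posterior mean depends only on $\lambda=\theta_2/\theta_1$. With $\mathbf K_n=(k_0(x_i,x_j))_{i,j}$, it and its *excess risk* are
$$\hat f_\lambda(x)=(k_0(x,x_i))_{i\le n}^\top(\mathbf K_n+\lambda\mathbf I)^{-1}\mathbf y_n,\qquad \mathcal E(\lambda)=\|\hat f_\lambda-f\|_P^2 .$$
We parametrize $\lambda$ by a *bandwidth* $h$, and set
$$\lambda=nh^{2s},\qquad t(h)=\frac1{nh^d},\qquad h_{\min}=\Big(\frac{\log^2n}{n}\Big)^{1/d},\qquad h_{\max}=n^{-\frac1{4s+d}} .$$
The variance of $\hat f_\lambda$ is of order $t(h)$. We consider $\lambda\ge\lambda_{\min}:=nh_{\min}^{2s}$, which excludes only nearly interpolating fits.

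### 2.1 Minibatch SGD algorithm

Fix an integer $r$ with $\nu<r\le2s$, for example $r=\lfloor 2s\rfloor$. Let $q=\binom{d+r-1}{d}$ be the dimension of the space of polynomials of degree less than $r$. Fix an even minibatch size $m\ge2(q+1)$.

A minibatch $\xi$ lies in a small ball and consists of two halves $\xi_1,\xi_2$. Let $\mathbf\Pi_l$ be the orthogonal projector that returns the residuals of a least-squares polynomial fit of degree less than $r$ on $\xi_l$. With $\mathbf K_\xi$ the kernel matrix of the minibatch, put
$$\mathbf\Pi=\operatorname{diag}(\mathbf\Pi_1,\mathbf\Pi_2),\qquad \mathbf u=\mathbf\Pi\mathbf y_\xi,\qquad \mathbf V=\lambda^{-1}\mathbf\Pi\mathbf K_\xi\mathbf\Pi,\qquad \mathbf R=(\mathbf I+\mathbf V)^{-1}.$$
Up to an additive constant, twice the negative log-likelihood of $\mathbf u$ is
$$\operatorname{tr}(\mathbf\Pi)\log\theta_2+\mathbf u^\top\mathbf R\mathbf u/\theta_2+\log\det(\mathbf I+\mathbf V).$$
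For fixed $\lambda$ it is minimized at $\theta_2=\hat\sigma^2_\xi:=\mathbf u^\top\mathbf R\mathbf u/\operatorname{tr}\mathbf\Pi$. At that point its derivative in $\log\lambda$, multiplied by $\hat\sigma_\xi^2$, equals $\mathbf u^\top\mathbf R\mathbf V\mathbf R\mathbf u-\hat\sigma_\xi^2\operatorname{tr}(\mathbf R\mathbf V)$.

Write $\mathbf V^\times$ for $\mathbf V$ with its two diagonal blocks set to zero. Our stochastic gradient is the part of this derivative that couples the halves:
$$g=\mathbf u^\top\mathbf R\mathbf V^\times\mathbf R\mathbf u-\hat\sigma_\xi^2\operatorname{tr}(\mathbf R\mathbf V^\times).\tag{2}$$
Under the working model, $g$ has mean zero at the true $\lambda$ for any fixed minibatch. Discarding the diagonal blocks removes the noise variance from its leading term.

### 2.2 Sampling Method

Uniform sampling works at the scale of the whole domain, and nearest-neighbor sampling at the spacing of the data. We sample at the current bandwidth, and start from the finest one.

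> **Algorithm 1: Minibatch SGD with bandwidth-matched sampling**
>
> Input: step size $\eta>0$. Set $h_0=h_{\min}$ and $\theta_2^{(0)}=0$. For $k=1,\dots,K$:
>
> 1. Set $\rho=2^{\lfloor\log_2h_{k-1}\rfloor}$ and draw $z$ uniformly from $\mathbb T^d$.
> 2. Draw $m$ data points uniformly without replacement from the ball of radius $\rho$ around $z$, and split them at random into halves.
> 3. Compute $g$ and $\hat\sigma_\xi^2$ at $\lambda=nh_{k-1}^{2s}$. Set both to $0$ if the ball holds fewer than $m$ points.
> 4. Let $h_k$ be $h_{k-1}e^{-\eta g}$ clipped to $[h_{\min},h_{\max}]$, and let $\lambda^{(k)}=nh_k^{2s}$.
> 5. Set $\theta_2^{(k)}=\theta_2^{(k-1)}+(\hat\sigma_\xi^2-\theta_2^{(k-1)})/k$ and $\theta_1^{(k)}=\theta_2^{(k)}/\lambda^{(k)}$.

## 3 Theoretical Guarantees

We make two assumptions in addition to (1).

**Assumption 3.1 (Inputs).** $P$ has a strictly positive density $p$ that is Hölder continuous with some exponent $\gamma\in(0,1]$.

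**Assumption 3.2 (Responses).** For some $M,\sigma_{\min}>0$, we have $|f|\le M$, $\mathbb E[\exp(\epsilon^2/M^2)\mid x]\le2$ and $\sigma^2(x)\ge\sigma_{\min}^2$.

**Remark 3.1 (Scope of the assumptions).** No smoothness is required of $f$ or $\sigma^2$, and the noise need not be Gaussian. Nothing is assumed about the iterates or the stochastic gradients. Unless stated otherwise, constants depend only on $k_0,d,r,m,p,M,\sigma_{\min}$.

### 3.1 Prediction with a Fixed Minibatch Size

We measure the roughness of $f$ at scale $h$ by
$$\Omega(h)=\sum_\omega|f_\omega|^2\min\{1,|h\omega|^{2r}\}.$$
This function is continuous and nondecreasing, and tends to $0$ with $h$. It satisfies $\Omega(ah)\le a^{2r}\Omega(h)$ for $a\ge1$.

**Theorem 3.1 (Convergence of the excess risk).** *Under Assumptions 3.1 and 3.2, the following holds with probability tending to one over the data. For all $\eta\le c$ and $K\ge1$, the output of Algorithm 1 satisfies*
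$$\mathbb E\big[\mathcal E(\lambda^{(K)})\mid\mathcal D\big]\le C\Big[\min_{h_{\min}\le h\le h_{\max}}\Big\{\Omega(h)+\frac1{nh^d}\Big\}+\frac1{\sqrt{\eta K}}+Ke^{-c/\eta}\Big].\tag{3}$$

**Remark 3.2.** The first term is the statistical error. It is a bias-variance trade-off at the full sample size, and it tends to zero for every bounded $f$. The minibatch size enters only through the constants.

**Theorem 3.2 (Adaptation and oracle inequality).** *Under Assumptions 3.1 and 3.2, let $\eta=1/\log^2n$ and $K\le n^2$. The following hold with probability tending to one.*

1. *If $\sum_\omega|\omega|^{2\beta}|f_\omega|^2\le L$ for some $0<\beta\le r$, and $K\ge n^{4\beta/(2\beta+d)}\log^2n$, then*
$$\mathbb E\big[\mathcal E(\lambda^{(K)})\mid\mathcal D\big]\le C(1+L)\,n^{-\frac{2\beta}{2\beta+d}}.$$
2. *If $r=2s$, $\|f\|_P>0$ and $K\ge n^{8s/(4s+d)}\log^2n$, then*
$$\mathbb E\big[\mathcal E(\lambda^{(K)})\mid\mathcal D\big]\le C\inf_{\lambda\ge\lambda_{\min}}\mathcal E(\lambda),$$
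*where $C$ also depends on a lower bound for $\|f\|_P$.*

**Remark 3.3.** The rate in part 1 is minimax optimal (Stone, 1982). The number of iterations in part 2 suffices for all $\beta\le r$ at once, so $\beta$ need not be known. The choice $r=2s$ is available whenever $2\nu$ is an integer. The infimum in part 2 is over realized risks, so the competitor knows both $f$ and the data.

### 3.2 Comparison with Exact Inference

Call a distribution over minibatches of size $m$ *balanced* if it includes each data point with probability $m/n$. Examples are uniform sampling, a random block of any partition into equal neighborhoods, and the full batch. The ordinary minibatch gradient is unbiased for the gradient of
$$\bar\ell(\theta)=\mathbb E_\xi\big[\mathbf y_\xi^\top(\theta_1\mathbf K_\xi+\theta_2\mathbf I)^{-1}\mathbf y_\xi+\log\det(\theta_1\mathbf K_\xi+\theta_2\mathbf I)\big],$$
up to scaling. For $m=n$ this is the exact likelihood loss.

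**Theorem 3.3 (Suboptimality of the ordinary gradient).** *Let Assumptions 3.1 and 3.2 hold with $\|f\|_P>0$. There are $m_0,c,C$, depending only on $k_0$ and the law of $(x,y)$, such that the following holds with probability tending to one. For all $m_0\le m\le n$ and all balanced schemes, every critical point of $\bar\ell$ has $\lambda\le Cm^{d/(2s+d)}$. Every such point with $\lambda\ge\lambda_{\min}$, and every local minimizer subject to $\lambda\ge\lambda_{\min}$, satisfies*
$$\mathcal E(\lambda)\ge c\,n^{-\frac{2s}{2s+d}}\Big(\frac nm\Big)^{\frac{d^2}{2s(2s+d)}}.$$

**Remark 3.4.** We always have $\lfloor2s\rfloor>s$. With $r=\lfloor 2s\rfloor$, Algorithm 1 therefore beats exact maximum likelihood in the same model by a power of $n$, for *every* nonzero $f$ of Sobolev smoothness $\beta>s$. This holds even with i.i.d. Gaussian noise. The table gives the rates for smooth $f$.

| Kernel | Ordinary gradient, fixed $m\ge m_0$ | Exact likelihood | Algorithm 1 |
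|---|---|---|---|
| $d=1,\ \nu=1/2$ | $\gtrsim n^{-1/2}$ | $\gtrsim n^{-2/3}$ | $\lesssim n^{-4/5}$ with $m=6$ |
| $d=1,\ \nu=3/2$ | $\gtrsim n^{-3/4}$ | $\gtrsim n^{-4/5}$ | $\lesssim n^{-8/9}$ with $m=10$ |
| $d=2,\ \nu=1/2$ | $\gtrsim n^{-1/3}$ | $\gtrsim n^{-3/5}$ | $\lesssim n^{-3/4}$ with $m=14$ |

Theorem 3.3 also shows that no balanced sampling scheme can achieve this gain without a change in the gradient.

### 3.3 Recovery of the Hyperparameters

**Theorem 3.4 (Convergence of parameter iterates).** *Let Assumption 3.1 hold, and let $f\sim\mathcal{GP}(0,\theta_1^*k_0)$ with independent $\mathcal N(0,\theta_2^*)$ noise, where $\theta_1^*,\theta_2^*>0$. If $\eta=1/\log^2n$ and $n^{4\nu/(2\nu+d)}\log^3n\le K\le n^2$, then $(\theta_1^{(K)},\theta_2^{(K)})\to(\theta_1^*,\theta_2^*)$ in probability.*

**Remark 3.5.** Under polynomial eigendecay, the guarantee of Chen et al. (2021) covers only $\theta_2^*$, needs $m\to\infty$, and requires sufficiently fast decay.

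## 4 Proof Overview

The proof of Theorem 3.1 has three steps.

- Given the data, the mean of $g$ is essentially a positive multiple of a *signal term* $b(\rho)$ minus a quantity of order $t(h)$ (Lemma 4.3).
- The signal term is at most of order $\Omega$. Conversely, its sum over scales controls $\Omega$ (Lemma 4.2).
- SGD crosses the scales where $\Omega\ll t$ and cannot cross a scale where $b\gg t$ (Lemma 4.4). The first fact bounds the variance and the second bounds the bias. Lemma 4.1 turns these into a bound on the risk.

### 4.1 Key Lemmas

For a minibatch in a ball of radius $\rho$, put $\mathbf G=\rho^{-2\nu}\mathbf\Pi\mathbf K_\xi\mathbf\Pi$. Then $\mathbf V=\kappa\mathbf G$, where
$$\kappa=\rho^{2\nu}/\lambda=(\rho/h)^{2\nu}\,t(h)\asymp t(h)\asymp t(\rho).$$
Let $\mathbb E_z$ denote expectation over a minibatch of i.i.d. observations whose inputs are conditioned to lie in the ball around $z$. Define
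$$b(\rho)=\int\mathbb E_z[\mathbf u^\top\mathbf G^\times\mathbf u]\,dz,\qquad w(\rho)=\int\sigma^2(z)\,\mathbb E_z\|\mathbf G^\times\|_F^2\,dz .$$
Assumptions 3.1 and 3.2 are in force throughout.

**Lemma 4.1 (Risk of the posterior mean).** *Let $B(h)=\sum_\omega|f_\omega|^2\min\{1,(h(1+|\omega|))^{4s}\}$. With probability tending to one,*
$$\mathcal E(nh^{2s})\asymp B(h)+t(h)$$
*for all $h\in[h_{\min},h_{\max}]$. If $\|f\|_P>0$, this holds for all $h\ge h_{\min}$.*

**Lemma 4.2 (The signal term).** *There is $\rho_0>0$ such that, for $\rho\le\rho_0$,*
$$\|\mathbf G\|\le C,\qquad 0\le b(\rho)\le C\,\Omega(\rho),\qquad c\le w(\rho)\le C.$$
*For all integers $j_0\le j_1$ with $2^{j_1}\le\rho_0$,*
$$\Omega(2^{j_1})\le C\,\Omega(2^{j_0})+C\sum_{j_0<j\le j_1}b(2^j).\tag{4}$$

**Lemma 4.3 (Uniform statistical error).** *Let $\mathbb E_h$ average over the minibatch drawn at bandwidth $h$, with the data held fixed. There is a deterministic sequence $\delta_n\to0$ such that, with probability tending to one, for all $h\in[h_{\min},h_{\max}]$,*
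$$\big|\mathbb E_hg-\kappa b(\rho)+\kappa^2w(\rho)\big|\le\delta_n\big(\kappa b(\rho)+\kappa^2\big),\qquad \mathbb E_hg^2\le Ct(h)^2,\qquad|g|\le1 .\tag{5}$$
*On the same event, $|\mathbb E_h\hat\sigma_\xi^2-\int\sigma^2(z)dz|\le\delta_n$ and $\mathbb E_h\hat\sigma_\xi^4\le C$.*

**Lemma 4.4 (Drift and barrier).** *Fix data for which $|g|\le1$ and $\mathbb E_hg^2\le At(h)^2$ at every $h$, and let $a>0$. For $\eta\le c$ the following hold, with constants depending only on $a,A,d$.*

1. *Let $h_*\in[h_{\min},h_{\max}]$. If $\mathbb E_hg\le-at(h)^2$ for all $h<h_*$, then*
$$\mathbb E\big(t(h_K)-t(h_*)\big)_+^2\le C\sqrt\eta\,t(h_*)^2+\frac C{\eta K}.$$
2. *Let $v\ge\log h_{\min}+\eta$ and $\delta\ge2\eta$. If $\mathbb E_hg\ge at(h)^2$ whenever $\log h\in[v,v+\delta)$, then*
$$\mathbb P(\log h_K\ge v+\delta)\le Ke^{-c\delta/\eta}.$$

### 4.2 Proof of Theorem 3.1

Work on the events of Lemmas 4.1 and 4.3, with $n$ large. Since $w\asymp1$ and $b(\rho)\le C\Omega(h)$, inequality (5) gives constants $a,c_1,C_1>0$ such that
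$$\Omega(h)\le c_1t(h)\ \Rightarrow\ \mathbb E_hg\le-at(h)^2,\qquad b(\rho)\ge C_1t(\rho)\ \Rightarrow\ \mathbb E_hg\ge at(h)^2.\tag{6}$$

Let $h_*$ be the largest $h\in[h_{\min},h_{\max}]$ with $\Omega(h)\le c_1t(h)$, or $h_{\min}$ if there is none. Since $\Omega$ is nondecreasing, $t$ is decreasing and both are continuous, $h_*$ minimizes $\max\{\Omega,c_1t\}$ on this interval. Thus
$$\mathcal E_*:=\Omega(h_*)+t(h_*)$$
is at most a constant times the minimum in (3).

*Variance.* The first implication in (6) applies to all $h<h_*$. Part 1 of Lemma 4.4 gives
$$\mathbb E[t(h_K)\mid\mathcal D]\le C\mathcal E_*+C/\sqrt{\eta K}.\tag{7}$$

*Bias.* Let $j_0=\lceil\log_2h_*\rceil$. Let $J$ be the smallest integer above $j_0$ with $2^{J+1}\le h_{\max}$ and $b(2^J)\ge C_1t(2^J)$.

If $J$ exists, put $j_1=J-1$. The second implication in (6) applies on $[2^J,2^{J+1})$. By part 2 of Lemma 4.4, $h_K\le2^{j_1+2}$ except with probability $Ke^{-c/\eta}$. If $J$ does not exist, put $j_1=\max\{j_0,\lfloor\log_2h_{\max}\rfloor-1\}$. Then $h_K\le2^{j_1+2}$ always.

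In both cases $b(2^j)<C_1t(2^j)$ for $j_0<j\le j_1$. So on the event $h_K\le2^{j_1+2}$, inequality (4) yields
$$\Omega(h_K)\le4^{2r}\Omega(2^{j_1})\le C\,\Omega(2h_*)+C\sum_{j>j_0}t(2^j)\le C\mathcal E_*.\tag{8}$$
Off this event we use $\Omega(h_K)\le M^2$.

Finally, $r\le2s$ implies $B(h)\le C\Omega(h)+M^2h^{4s}$, and $h\le h_{\max}$ is equivalent to $h^{4s}\le t(h)$. Lemma 4.1 therefore gives $\mathcal E(\lambda^{(K)})\le C\{\Omega(h_K)+t(h_K)\}$. Together with (7) and (8), this proves (3). ∎

### 4.3 Proof of Theorem 3.2

For the stated $\eta$ and $K$, the term $Ke^{-c/\eta}$ is eventually smaller than every fixed power of $1/n$.

For part 1, we have $\Omega(h)\le Lh^{2\beta}$. Insert $h=n^{-1/(2\beta+d)}$ in (3). This value lies in $[h_{\min},h_{\max}]$ for large $n$ because $0<\beta\le2s$.

For part 2, we have $(\eta K)^{-1/2}\le t(h_{\max})$, so the minimum dominates the right side of (3). Since $r=2s$, we have $B\ge\Omega$. For $h>h_{\max}$,
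$$B(h)\ge B(h_{\max})\ge c\big\{\Omega(h_{\max})+\|f\|_P^2\,t(h_{\max})\big\}.$$
Hence that minimum is at most $C\inf_{h\ge h_{\min}}\{B(h)+t(h)\}$. The lower bound in Lemma 4.1 completes the proof. ∎

## 5 Practical Considerations

**Minibatch size.** The order $r$ sets the largest smoothness to which the algorithm adapts. For $\nu<1$, the choice $r=1$ needs only $m=4$ in every dimension. For $\nu<2$ and $s\ge1$, the choice $r=2$ needs $m=2d+4$. Our separation from exact inference requires $r>s$, and then $m$ grows quickly with $d$.

**Cost.** Sorting the inputs into one grid per dyadic radius takes $O(n\log n)$ time. Rejection sampling then draws a minibatch in constant expected time, and (2) costs $O(m^3)$. The iteration counts required in Theorem 3.2 are $o(n^2)$, and they are $o(n)$ when $\beta<d/2$. The final prediction is one linear solve with the full kernel matrix, as in Chen et al. (2021).

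## 6 Open Problems

1. Our proof of (4) uses translation invariance on the torus. On a domain with boundary, the posterior mean also has a boundary bias that detrended minibatches need not detect.
2. The kernel is fixed here, both for Algorithm 1 and for the exact likelihood. It is open whether bounded minibatches can learn an RBF lengthscale, or the smoothness $\nu$, with similar prediction guarantees.
3. We have not optimized the constants or run experiments. The sample size at which the gain of Remark 3.4 becomes visible is unknown.

## 7 Conclusion

The accuracy of a GP trained by SGD need not be limited by the minibatch size. With detrended minibatches drawn at the resolution of the posterior, a fixed number of points per iteration gives adaptive minimax prediction and recovers the hyperparameters of a correct model. For smooth regression functions, the resulting predictor converges faster than the one tuned by the exact likelihood.

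## Appendix A: Proofs of Theorems 3.3 and 3.4

Write $T=\mathbb E[\phi_x\otimes\phi_x]$ and $T_n=n^{-1}\sum_i\phi_{x_i}\otimes\phi_{x_i}$, as operators on $\mathcal H$.

**Proof of Theorem 3.3.** Let $\mathbf H=\mathbf K_\xi(\mathbf K_\xi+\lambda\mathbf I)^{-1}$. In the coordinates $(\lambda,\theta_2)$,
$$\bar\ell=\mathbb E_\xi\big[m\log\theta_2+\mathbf y_\xi^\top(\mathbf I-\mathbf H)\mathbf y_\xi/\theta_2+\log\det(\mathbf I+\mathbf K_\xi/\lambda)\big].$$
Stationarity in $\theta_2$ and balance give $\theta_2\le n^{-1}\sum_iy_i^2$. This is at most $C$ with probability tending to one. Since $\|\mathbf K_\xi\|\le m$,
$$\frac{\partial\bar\ell}{\partial\log\lambda}=\mathbb E_\xi\Big[\frac{\mathbf y_\xi^\top\mathbf H(\mathbf I-\mathbf H)\mathbf y_\xi}{\theta_2}-\operatorname{tr}\mathbf H\Big]\ge\frac{c\lambda\,\mathbb E_\xi[\mathbf y_\xi^\top\mathbf K_\xi\mathbf y_\xi]}{(m+\lambda)^2}-\mathbb E_\xi\operatorname{tr}\mathbf H .$$

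By Jensen's inequality and balance,
$$\mathbb E_\xi[\mathbf y_\xi^\top\mathbf K_\xi\mathbf y_\xi]\ge m^2\Big\|n^{-1}\sum_iy_i\phi_{x_i}\Big\|_{\mathcal H}^2.$$
The average converges to $\mathbb E[f(x)\phi_x]$, which is nonzero because all $\mu_\omega$ are positive.

Put $\tau=\lambda/m$. Concavity of the trace function gives $\mathbb E_\xi\operatorname{tr}\mathbf H\le\operatorname{tr}T_n(T_n+\tau)^{-1}\le1/\tau$. For $\tau\le1$, the frequencies $|\omega|\le\tau^{-1/(2s)}$ span a space of dimension at most $C\tau^{-d/(2s)}$. Every $\phi_x$ has squared distance at most $C\tau^{\nu/s}$ from that space, so the eigenvalues of $T_n$ beyond that dimension sum to at most $C\tau^{\nu/s}$. The trace is therefore at most $C\tau^{-d/(2s)}$. Altogether,
$$\frac{\partial\bar\ell}{\partial\log\lambda}\ge\frac{c\,m\tau}{(1+\tau)^2}-C\min\{\tau^{-d/(2s)},\tau^{-1}\}.$$

For $m\ge m_0$ this is positive unless $\tau\le Cm^{-2s/(2s+d)}$, that is, unless $\lambda\le Cm^{d/(2s+d)}$. The boundary value $\lambda_{\min}\to0$ obeys the same bound. Lemma 4.1 now gives $\mathcal E(\lambda)\ge cn^{-1}(n/\lambda)^{d/(2s)}$, which yields the claim. ∎

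**Proof of Theorem 3.4.** Let $\lambda^*=\theta_2^*/\theta_1^*$, and let $\mathbb E_f$ average over $f$. Since $\operatorname{tr}(\mathbf G^\times\mathbf K_\xi)=\rho^{2\nu}\|\mathbf G^\times\|_F^2$,
$$\mathbb E_f\,b(\rho)=\rho^{2\nu}w(\rho)/\lambda^*.$$

We use $b^0$ and $\Psi_\rho$ from (11) below. The coefficients $f_\omega$ are Gaussian with $\mathbb E_f|f_\omega|^2=\theta_1^*\mu_\omega$, and they are independent up to conjugation. Hence
$$\operatorname{Var}_f b^0(\rho)\le C\max_\omega\{\mu_\omega\Psi_\rho(\omega)\}\sum_\omega\mu_\omega\Psi_\rho(\omega)\le C\rho^{2\min\{r,s\}+2\nu}.$$
By (12), $\mathbb E_f|b-b^0|\le C\rho^\gamma\,\mathbb E_f\Omega(\rho)\le C\rho^{2\nu+\gamma}$. As $\min\{r,s\}>\nu$, the quantities $\mathbb E_f|b-\mathbb E_fb|/\rho^{2\nu}$ are summable over dyadic $\rho$. Thus $b(\rho)/\mathbb E_fb(\rho)\to1$ almost surely along dyadic radii.

The path $f$ is also almost surely continuous. Condition on a path with both properties. Lemma 4.3 then gives, uniformly in $h$,
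$$\mathbb E_hg=\kappa^2w(\rho)\big\{(1+o(1))\,\lambda/\lambda^*-1+o(1)\big\}.$$

Fix $\delta>0$. Apply part 1 of Lemma 4.4 with the bandwidth $h_*$ of $\lambda^*e^{-\delta}$. Here $t(h_*)\asymp n^{-2\nu/(2\nu+d)}$, so $\eta Kt(h_*)^2\to\infty$. It follows that $\lambda^{(K)}\ge\lambda^*e^{-2\delta}$ with probability tending to one. Part 2, applied to the bandwidths of $[\lambda^*e^\delta,\lambda^*e^{2\delta})$, gives $\lambda^{(K)}\le\lambda^*e^{2\delta}$ with probability tending to one.

Finally, $\theta_2^{(K)}$ is the average of $K$ terms with conditional means $\theta_2^*+o(1)$ and bounded conditional variances. It therefore converges to $\theta_2^*$. Dominated convergence removes the conditioning on $f$. ∎

## Appendix B: Proofs of Supporting Lemmas

**Proof of Lemma 4.1.** We follow the operator approach to kernel ridge regression (Caponnetto and De Vito, 2007; Li, Zhang and Lin, 2023), making the bounds two-sided and uniform in $\lambda$. Put $\tau=h^{2s}$ and $A=T+\tau$. By Cauchy-Schwarz on Fourier coefficients, for all $h>0$,
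$$\|A^{-1/2}\phi_x\|_{\mathcal H}^2=\sup_{\psi\in\mathcal H}\frac{\psi(x)^2}{\|\psi\|_P^2+\tau\|\psi\|_{\mathcal H}^2}\le\sum_\omega\frac1{\min p+\tau/\mu_\omega}\le Ch^{-d}.\tag{9}$$

*Step 1: linearization.* We use the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017) in the following form. Let $v_i$ be i.i.d. Hilbert-space vectors with $\|v_i\|^2\le L$ and $\Sigma=\mathbb E[v_i\otimes v_i]\preceq I$. Then, for $0<\delta\le1$,
$$\mathbb P\Big(\Big\|n^{-1}\sum_iv_i\otimes v_i-\Sigma\Big\|>\delta\Big)\le C\,\frac{\operatorname{tr}\Sigma}{\|\Sigma\|}\,e^{-cn\delta^2/L}.$$
With (9) and $nh_{\min}^d=\log^2n$, this gives $\|A^{-1/2}(T_n-T)A^{-1/2}\|=o_{\mathbb P}(1)$ at $h_{\min}$. That norm is nonincreasing in $h$. So, uniformly in $h\ge h_{\min}$ and $v\in\mathcal H$,
$$\|(T_n+\tau)^{-1}v-A^{-1}v\|_P\le o_{\mathbb P}(1)\|A^{-1/2}v\|_{\mathcal H},\qquad\|A^{-1}v\|_P\le\|A^{-1/2}v\|_{\mathcal H}.$$

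Let $f_\tau=A^{-1}\mathbb E[f(x)\phi_x]$, and let $P_n$ be the empirical measure of the inputs. The normal equations give
$$\hat f_\lambda-f_\tau=(T_n+\tau)^{-1}(\zeta+\zeta_\tau),\qquad\zeta=n^{-1}\sum_i\epsilon_i\phi_{x_i},\qquad\zeta_\tau=\int(f-f_\tau)(x)\,\phi_x\,d(P_n-P)(x).$$

*Step 2: bias.* Let $\mathcal T$ be the integral operator of $k_0$ on $L^2(P)$. Then $f-f_\tau=\tau(\mathcal T+\tau)^{-1}f$. By the spectral theorem,
$$B_P:=\|f-f_\tau\|_P^2\asymp\min_\psi\{\|f-\mathcal T\psi\|_P^2+\tau^2\|\psi\|_P^2\}.$$
The function $\mathcal T\psi$ is the convolution of $k_0$ with $p\psi$, and $p\asymp1$. So this minimum is comparable to $\sum_\omega|f_\omega|^2\tau^2/(\mu_\omega^2+\tau^2)\asymp B(h)$.

The spectral theorem also gives $\|\tau\partial_\tau f_\tau\|_P^2\le B_P$. By (9), both $A^{-1/2}\zeta_\tau$ and $A^{-1/2}\tau\partial_\tau\zeta_\tau$ have expected norm at most $C\sqrt{tB_P}$. Integrating the derivative over each dyadic interval of $\tau$ and summing the resulting geometric series,
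$$\mathbb E\sup_{h\ge h_{\min}}\frac{\|A^{-1/2}\zeta_\tau\|_{\mathcal H}}{\sqrt{B_P}}\le C\sqrt{t(h_{\min})}\to0 .$$
If $f=0$, then $\zeta_\tau=0$ and this step is unnecessary.

*Step 3: noise.* Let $h\le h_1:=h_{\max}\log n$, and define
$$S_1=\|A^{-1/2}\zeta\|_{\mathcal H}^2,\qquad S_2=\|A^{-1}\zeta\|_P^2\le S_1,\qquad S_3=\langle f-f_\tau,A^{-1}\zeta\rangle_P .$$
By (9), $\mathbb ES_1\le Ct$. The operator $T$ has at least $ch^{-d}$ eigenvalues above $c\tau$, so $\mathbb ES_2\ge\sigma_{\min}^2\operatorname{tr}(T^2A^{-2})/n\ge ct$.

Each of $S_1,S_2$ has the form $\|\sum_iZ_i\|^2$ with $Z_i=\epsilon_iv(x_i)/n$, where $\|v\|^2\le Ch^{-d}$ and $\mathbb E[v\otimes v]\preceq I$. Its variance is at most
$$n\mathbb E\|Z_1\|^4+2n^2\mathbb E\langle Z_1,Z_2\rangle^2\le Ct^2h^d.$$
Also $\mathbb ES_3^2\le CB_P/n=CB_P\,t\,h^d$.

Take a geometric grid in $\tau$ with ratio $1+1/\log n$. It has $O(\log^2n)$ points, while $h_1^d$ is polynomially small. By Chebyshev's inequality, with probability tending to one,
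$$ct\le S_2\le S_1\le Ct,\qquad|S_3|\le\sqrt{tB_P}/\log n$$
on the whole grid. Between grid points $S_1$ is monotone, and $f-f_\tau$ and $A^{-1}\zeta$ move by a relative amount $O(1/\log n)$ in $\|\cdot\|_P$. Combining the three steps, $\mathcal E\asymp B_P+t$ on $[h_{\min},h_1]$.

For $h>h_1$, monotonicity of $S_1$ gives $\|\hat f_\lambda-f_\tau\|_P\le C\sqrt{t(h_1)}+o_{\mathbb P}(\sqrt{B_P})$. If $\|f\|_P>0$, then $B_P\ge c\|f\|_P^2h_1^{4s}$, which is of larger order than $t(h_1)$. So $\mathcal E\asymp B_P\asymp B_P+t$ there too. ∎

**Proof of Lemma 4.2.** For a function $\psi$ on the ball, let $\boldsymbol\psi$ denote its vector of values on the minibatch or half-batch in question. Define
$$L_z\psi=\rho^{-\nu}\,\mathbb E_z\sum_{i\in\xi_1}(\mathbf\Pi_1\boldsymbol\psi)_i\,\phi_{x_i}\in\mathcal H .$$
This map annihilates polynomials of degree less than $r$. Under $\mathbb E_z$ the halves are independent and the noise is centered. Hence
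$$\mathbb E_z[\boldsymbol\psi^\top\mathbf G^\times\boldsymbol\psi]=2\|L_z\psi\|_{\mathcal H}^2,\qquad b(\rho)=2\int\|L_zf\|_{\mathcal H}^2\,dz\ge0 .$$

*Step 1: upper bounds.* On the ball, $e^{i\omega\cdot(x-z)}$ is within $\min\{1,|\rho\omega|^r\}$ of a polynomial of degree less than $r$. Indeed, take its Taylor polynomial if $|\rho\omega|\le1$, and zero otherwise. For $\mathbf a$ in the range of $\mathbf\Pi$, it follows that
$$\mathbf a^\top\mathbf K_\xi\mathbf a=\sum_\omega\mu_\omega\Big|\sum_ia_ie^{i\omega\cdot x_i}\Big|^2\le m\|\mathbf a\|^2\sum_\omega\mu_\omega\min\{1,|\rho\omega|^{2r}\}\le C\rho^{2\nu}\|\mathbf a\|^2,$$
where the last step uses $r>\nu$. Thus $\|\mathbf G\|\le C$ and $\|L_z\psi\|_{\mathcal H}\le C\,\mathbb E_z\|\mathbf\Pi_1\boldsymbol\psi\|$.

Sum the same polynomials with weights $f_\omega e^{i\omega\cdot z}$ to obtain a polynomial $\pi_z$. By Parseval's identity, $\int|(f-\pi_z)(z+v)|^2dz\le\Omega(\rho)$ for each $|v|\le\rho$. The sampling density on the ball is at most $C\rho^{-d}$, so
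$$\int\mathbb E_z\|\mathbf\Pi\mathbf f\|^2dz\le C\,\Omega(\rho).\tag{10}$$
In particular $b(\rho)\le C\Omega(\rho)$.

*Step 2: polynomials of degree $r$ are detected.* For a unit vector $v$, let $\pi(x)=(v\cdot(x-z)/\rho)^r$. Multiply $\pi$ by a fixed smooth cutoff in $(x-z)/\rho$ that equals $1$ on the ball. By scaling, the resulting function $\tilde\pi$ has $\|\tilde\pi\|_{\mathcal H}\le C\rho^{-\nu}$. The reproducing property gives
$$\langle L_z\pi,\tilde\pi\rangle_{\mathcal H}=\rho^{-\nu}\,\mathbb E_z\|\mathbf\Pi_1\boldsymbol\pi\|^2 .$$

The polynomial $\pi$ and the $q$ monomials of lower degree are linearly independent. They remain so almost surely on $m/2\ge q+1$ random points. For uniform points the last expectation is therefore positive, independent of $\rho$, and continuous in $v$. Since $p\asymp1$, we conclude that $\|L_z\pi\|_{\mathcal H}\ge c$ for all $v$ and $z$.

It follows that $c\le\mathbb E_z[\boldsymbol\pi^\top\mathbf G^\times\boldsymbol\pi]\le m\,\mathbb E_z\|\mathbf G^\times\|_F$. With Step 1 and Assumption 3.2, this gives $w\asymp1$.

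*Step 3: reduction to uniform inputs.* Let $L_z^0$ and $b^0$ be defined as above, with uniform points in the ball. Steps 1 and 2 apply to them as well. Extend $L_z^0$ linearly to complex functions. Translations are isometries of $\mathcal H$, so Parseval's identity gives
$$b^0(\rho)=2\sum_\omega|f_\omega|^2\,\Psi_\rho(\omega),\qquad\Psi_\rho(\omega):=\|L_0^0e^{i\omega\cdot x}\|_{\mathcal H}^2\le C\min\{1,|\rho\omega|^{2r}\}.\tag{11}$$
Expand $e^{i\omega\cdot x}$ to order $r$ and apply Step 2 with $v=\omega/|\omega|$. This gives $\sqrt{\Psi_\rho(\omega)}\ge c|\rho\omega|^r-C|\rho\omega|^{r+1}$. So there is $c_0\in(0,1]$ such that
$$\Psi_\rho(\omega)\ge c|\rho\omega|^{2r}\quad\text{whenever }|\rho\omega|\le c_0.$$

By Assumption 3.1, the density of the inputs of a half-batch relative to the uniform one is $1+O(\rho^\gamma)$. With Step 1, this gives
$$\big|\sqrt{b(\rho)}-\sqrt{b^0(\rho)}\big|\le C\rho^\gamma\sqrt{\Omega(\rho)}.\tag{12}$$

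*Step 4: summing over scales.* For $\omega\ne0$, let $j$ be the largest integer with $j\le j_1$ and $|2^j\omega|\le c_0$. Then $\min\{1,|2^{j_1}\omega|^{2r}\}\le C|2^j\omega|^{2r}$. If $j>j_0$, the right side is at most $C\Psi_{2^j}(\omega)$. Otherwise it is at most $C\min\{1,|2^{j_0}\omega|^{2r}\}$.

Multiply by $|f_\omega|^2$ and sum over $\omega$. Since every $\Psi_\rho$ is nonnegative, (11) and (12) give
$$\Omega(2^{j_1})\le C\Omega(2^{j_0})+C\sum_{j_0<j\le j_1}b(2^j)+C\,\Omega(2^{j_1})\sum_{j\le j_1}2^{2\gamma j}.$$
For small $\rho_0$ the last term is at most $\Omega(2^{j_1})/2$, which proves (4). ∎

**Proof of Lemma 4.3.** We have $\kappa\le1/\log^2n$, $\|\mathbf G\|\le C$, $\operatorname{tr}\mathbf G^\times=0$ and $\operatorname{tr}(\mathbf G\mathbf G^\times)=\|\mathbf G^\times\|_F^2$. Inserting $\mathbf R=\mathbf I-\kappa\mathbf G+O(\kappa^2)$ in (2) gives
$$g=\kappa U-\kappa^2W+O(\kappa^3\|\mathbf u\|^2),\tag{13}$$
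where
$$U=\mathbf u^\top\mathbf G^\times\mathbf u,\qquad W=2\mathbf u^\top\mathbf G\mathbf G^\times\mathbf u-\frac{\|\mathbf u\|^2}{\operatorname{tr}\mathbf\Pi}\|\mathbf G^\times\|_F^2 .$$
Likewise $\hat\sigma_\xi^2=(1+O(\kappa))\|\mathbf u\|^2/\operatorname{tr}\mathbf\Pi$. The statistics $U$ and $W$ depend on $h$ only through the dyadic radius $\rho$.

*Step 1: population means.* By definition $\int\mathbb E_zU\,dz=b(\rho)$. Given the inputs, the second-moment matrix of $\mathbf u$ is $\sigma^2(z)\mathbf\Pi$, up to an error of norm at most $\|\mathbf\Pi\mathbf f\|^2+\sum_{i\in\xi}|\sigma^2(x_i)-\sigma^2(z)|$. By (10), the integrated mean of this error is at most
$$C\,\Omega(h_{\max})+C\sup_{|v|\le h_{\max}}\int|\sigma^2(z+v)-\sigma^2(z)|\,dz .$$
This tends to zero by continuity of translations in $L^1$. Hence, uniformly in $\rho$,
$$\int\mathbb E_zW\,dz=w(\rho)+o(1),\qquad\int\mathbb E_z\frac{\|\mathbf u\|^2}{\operatorname{tr}\mathbf\Pi}\,dz=\int\sigma^2(z)\,dz+o(1).$$
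Assumption 3.2 also gives $\mathbb E_z\|\mathbf u\|^8\le C$.

*Step 2: one ball.* Condition on the set of indices in the ball around $z$, and let $N_z$ be its size. These observations are i.i.d. If $N_z\ge m$, the average of $U$ over minibatches in the ball is a U-statistic of order $m$. Let $\Delta_z$ be its deviation from $\mathbb E_zU$, and put $\Delta_z=0$ if $N_z<m$.

By the variance formula of Hoeffding (1948), the conditional variance is at most $C(v_1/N_z+\mathbb E_zU^2/N_z^2)$. Here $v_1$ is the variance of the conditional mean of the symmetrized statistic given one observation. That observation is independent of the other half-batch. So this conditional mean is an inner product of $L_zf$ with a vector of bounded second moment, and $v_1\le C\|L_zf\|_{\mathcal H}^2$.

The count $N_z$ is binomial with mean of order $1/t(\rho)$. Therefore
$$\mathbb E\Delta_z^2\le C\big\{t(\rho)\|L_zf\|_{\mathcal H}^2+t(\rho)^2\big\}.$$

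*Step 3: averaging over balls.* For disjoint balls, $\Delta_z$ and $\Delta_{z'}$ are centered and independent given the two index sets. Thus
$$\mathbb E\Big(\int\Delta_z\,dz\Big)^2\le C\rho^d\int\mathbb E\Delta_z^2\,dz\le C\rho^d\{b(\rho)+t(\rho)\}^2 .$$
The same argument gives the bound $C\rho^d$ for $W$, $\|\mathbf u\|^2/\operatorname{tr}\mathbf\Pi$ and $\|\mathbf u\|^4$.

Apply Chebyshev's inequality and sum over dyadic $\rho\le h_{\max}$. Outside an event of probability $Ch_{\max}^{d/2}$, the deviation for $U$ is at most $h_{\max}^{d/4}\{b(\rho)+t(\rho)\}$ at every radius used. The other three deviations are at most $h_{\max}^{d/4}$.

Every ball used contains a cell of a fixed grid with $O(n)$ cells, each of expected count at least $c\log^2n$. By Chernoff's bound, all balls hold at least $m$ points with probability tending to one. Also $\max_iy_i^2\le C\log n$ with probability tending to one. Inserting these facts in (13), and using $|g|\le C\kappa\|\mathbf u\|^2$, proves every claim. ∎

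**Proof of Lemma 4.4.** *Part 1.* Write $t=t(h_k)$, $t_*=t(h_*)$ and $X_k=(t-t_*)_+$. Before clipping, $t$ changes by $\Delta=t(e^{d\eta g}-1)$. For small $\eta$ we have $\mathbb E_{h_k}\Delta^2\le C\eta^2t^4$. If $X_k>0$, then $h_k<h_*$ and $\mathbb E_{h_k}\Delta\le-c\eta t^3$.

Clipping cannot increase $X_{k+1}$, so $X_{k+1}^2\le(X_k+\Delta)^2$. Since $X_k\le t\le X_k+t_*$, for small $\eta$,
$$\mathbb E_{h_k}X_{k+1}^2\le X_k^2-c\eta X_k^4+C\eta^2t_*^4 .$$
Put $Y_k=\mathbb EX_k^2$ and $Y_\infty=(C\eta/c)^{1/2}t_*^2$, both at most $1$. Jensen's inequality gives
$$Y_{k+1}\le Y_k-c\eta(Y_k^2-Y_\infty^2).$$

The right side is increasing in $Y_k\in[0,1]$, so once $Y_k\le Y_\infty$ this remains true. Until then, $D_k=Y_k-Y_\infty$ satisfies $D_{k+1}\le D_k-c\eta D_k^2$, so $1/D_k$ grows by at least $c\eta$ per step. Hence $Y_K\le Y_\infty+1/(c\eta K)$.

*Part 2.* We use the exponential drift argument of Hajek (1982). Let $\alpha=\min\{1,a/A\}$. On the interval,
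$$\mathbb E_he^{-\alpha g}\le1-\alpha\mathbb E_hg+\alpha^2\mathbb E_hg^2\le1.$$
The lower clipping is inactive there, and the upper clipping only decreases $h$. So $h_k^{\alpha/\eta}$ is a supermartingale until $\log h_k$ leaves $[v,v+\delta)$.

The chain $\log h_k$ starts below $v$ and moves by at most $\eta$ per step. To reach $v+\delta$, it must at some time lie in $[v,v+\eta]$ and then leave the interval at the top. By optional stopping, this has probability at most $e^{-\alpha(\delta-\eta)/\eta}$ for each starting time. There are at most $K$ starting times. ∎
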